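\documentclass[12pt]{article}
\usepackage{times,amssymb,amsmath,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}[section]

\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\ba}{{\bf a}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cB}{{\cal B}}
\newcommand{\opt}{{\rm opt}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\KL}{{\rm KL}}

\begin{document}

\title{\Large\bf Agnostic learning of variable partitions via kernel-based random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function of many variables is much easier to estimate, optimize and interpret when it is close to a sum of functions of disjoint groups of variables. Bogdanov and Wang (2020) introduced the problem of learning such a grouping from queries when the decomposition is only approximate. For $p$ variables and $k$ groups, their algorithm comes within a factor $O(kp^2)$ of the smallest possible error. This paper gives a polynomial-time algorithm with factor $O(k\log p)$. It works under every product distribution, for the zero-one loss on abelian groups and for the absolute, squared, check, Huber and truncated losses. For every $L^q$ norm with $1\le q<\infty$, the factor is $O((k\log p)^{1/\min\{q,2\}})$. The algorithm embeds finite differences of the target function in a reproducing kernel Hilbert space, uses them to define a random walk on groups of variables, and merges two groups when their walks overlap. Under a planted clique assumption, we show that the exponent of $k$ in $O(k\log p)$ cannot be reduced. We also prove an unconditional lower bound that determines, up to logarithmic factors, the number of nonadaptive queries needed to test with one-sided error whether the variables split into two groups.
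\end{abstract}

\section{Introduction}

In machine learning, a high-dimensional target function is often made tractable by splitting its variables into groups that contribute additively. Such decompositions are used in Bayesian optimization \citep{Kandasamy2015}, symbolic regression \citep{Udrescu2020}, reinforcement learning \citep{BW2020} and the interpretation of black-box predictors \citep{Hooker2004}. The groups are rarely known in advance, and many procedures have been designed to find them. For example, one may threshold pairwise interaction indices \citep{Muehlenstaedt2012} or mixed finite differences \citep{Omidvar2014}, or locate interacting variables by recursive bisection \citep{Sun2018}. These procedures are natural when the decomposition is exact. When it is only approximate, however, a small perturbation can create one interaction that is stronger than each of many true ones, and the grouping obtained can be far from the best.

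\cite{BW2020} formulated this difficulty as an agnostic learning problem. The learner can query an arbitrary function of $p$ independent variables. It must return a partition into $k$ groups whose additive approximation error is comparable to the optimal error $\opt_k$. They obtain error $O(kp^2)(\opt_k+\epsilon)$ for the zero-one loss and the $L^q$ norms, and they show that error $\opt_k+\epsilon$ is NP-hard to attain in general. For the squared loss and $k=2$, they attain $\opt_2+\epsilon$ by submodular minimization \citep{Queyranne1998}, but that argument is specific to the squared loss. They also test exact decomposability with $O(kp^3/\epsilon)$ nonadaptive queries and prove a lower bound of $\Omega(p)$. Later, \cite{BP2021} gave one-sided testers with $O(p\log p+p/\epsilon)$ adaptive queries and with $O(kp^2\log^2p/\epsilon)$ nonadaptive queries. To our knowledge, two questions have remained open. The first is whether agnostic learning must lose a polynomial factor in $p$, even for $k=2$ and the zero-one loss. The second is whether the quadratic cost of the nonadaptive tester is necessary.

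This paper answers both questions. Our learner starts from single variables and repeatedly merges two groups. It embeds the finite difference of the target function along each group in a reproducing kernel Hilbert space (RKHS), and divides the variance of this embedding among the other groups. The resulting weights define a random walk that rarely crosses any good partition. An entropy argument then produces two groups whose walks overlap after $O(\log p)$ steps, and no good partition can separate these two groups.

Several ingredients are borrowed. Mixed differences were used as a proxy for the error by \cite{BW2020}. Repeated safe contraction is familiar from minimum cut algorithms \citep{NI1992}, and merging vertices with similar walks is a community detection heuristic of \cite{Pons2006}. The entropy argument comes from the study of harmonic functions \citep{KV1983,BDKY2015}.

The paper makes four contributions.
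\begin{enumerate}
\item[(i)] It reduces the approximation factor from $O(kp^2)$ to $O(k\log p)$. One algorithm covers the zero-one loss, every $L^q$ norm with $1\le q<\infty$, and several losses used in robust and quantile regression. No smoothness of the target function is required.
\item[(ii)] It adapts to small groups. The factor $\log p$ can be replaced by the logarithm of the size of the second largest group. Exact recovery holds under a signal condition that involves neither $p$ nor $k$.
\item[(iii)] It shows that the exponent of $k$ is optimal. Under a planted clique assumption, no polynomial-time learner attains the factor $k^{1-\beta}(\log p)^c$ in expected loss, for any constants $\beta,c>0$.
\item[(iv)] It proves that one-sided nonadaptive testing needs $\Omega(p^2/(\epsilon\log(p/\epsilon)))$ queries for $k=2$. The nonadaptive tester of \cite{BP2021} is therefore optimal for $k=2$ up to logarithmic factors.
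\end{enumerate}

Section \ref{sec:prelim} describes the losses and relates partitions to difference functions. Section \ref{sec:method} presents the algorithm, and Section \ref{sec:comp} explains how it is computed and tuned. Section \ref{sec:theory} states the guarantees and the lower bounds, and Section \ref{sec:dis} discusses what remains open. Theorems \ref{thm:est}--\ref{thm:test} are proved in the Supplementary Material at the end of the paper.

\section{Preliminaries and Methodology}\label{sec:prelim}

\subsection{A general family of loss functions}

Let $\bx=(x_1,\ldots,x_p)$, $p\ge2$, follow a product distribution $\rho$ on ${\cal X}={\cal X}_1\times\cdots\times{\cal X}_p$. Let $f:{\cal X}\to G$, where $G$ is a countable abelian group or a Euclidean space. All functions are measurable. The learner can draw points from $\rho$ and query $f$, and needs no other knowledge of $\rho$. Given a loss $L:G\to[0,\infty)$ with $L(0)=0$, the error of a partition $\cP$ of $[p]=\{1,\ldots,p\}$ into nonempty parts is
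\[
\cE(\cP)=\inf_{(f_A)}EL\Big(f(\bx)-\sum_{A\in\cP}f_A(\bx_A)\Big),
\]
where the $f_A$ are arbitrary $G$-valued functions. For $2\le k\le p$, put $\opt_k=\min_{|\cP|=k}\cE(\cP)$.

For a positive semidefinite kernel $K$ on $G$ with RKHS ${\cal H}_K$, write $K_u=K(u,\cdot)$ and
\[
d_K(u,u')=\|K_u-K_{u'}\|_K^2=K(u,u)+K(u',u')-2K(u,u').
\]
Kernels on Euclidean spaces are taken to be continuous, so ${\cal H}_K$ is always separable.

\medskip
\noindent{\bf Assumption 1:} There are constants $\kappa\ge1$ and $\theta\in(0,1]$ and a kernel $K$ such that, for all $u,u'\in G$,
\begin{itemize}
\item[(1)] $L(u-u')\le\kappa\{L(u)+L(u')\}$;
\item[(2)] $\kappa^{-1}L(u-u')\le d_K(u,u')\le\kappa L(u-u')^\theta\{L(u)+L(u')\}^{1-\theta}$.
\end{itemize}

When $\theta=1$, condition (2) says that the loss is comparable to a squared RKHS distance. For a function $\psi$, put $K^\psi(u,u')=\{\psi(u)+\psi(u')-\psi(u-u')\}/2$. This kernel is positive semidefinite for $\psi(u)=|u|^q$ with $0<q\le2$ and for $\psi(u)=\sqrt{1+u^2}-1$ \citep{Schoenberg1938,BCR1984}, and then $d_K(u,u')=\psi(u-u')$. The following losses satisfy Assumption 1, with $G=\mathbb R$ in (ii)--(vi) and $\theta=1$ in (i)--(v).
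\begin{description}
\item (i) {\bf Zero-one loss}: $L(u)=1\{u\ne0\}$ on a countable group, with $K(u,u')=1\{u=u'\}/2$ and $\kappa=1$.
\item (ii) {\bf Power loss, $0<q\le2$}: $L(u)=|u|^q$, with $K=K^L$ and $\kappa=2$.
\item (iii) {\bf Check loss}: $L(u)=u(\tau-1\{u<0\})$ for $0<\tau<1$, with $K=K^{|\cdot|}$ and $\kappa=1/\min\{\tau,1-\tau\}$.
\item (iv) {\bf Huber loss}: $L(u)=u^2/2$ for $|u|\le1$ and $|u|-1/2$ otherwise. Here $\psi\le L\le2\psi$ for $\psi(u)=\sqrt{1+u^2}-1$, and we take $K=K^\psi$ and $\kappa=4$.
\item (v) {\bf Truncated squared loss}: $L(u)=\min\{u^2,1\}$, with $K(u,u')=e^{-(u-u')^2}/2$ and $\kappa=2$.
\item (vi) {\bf Power loss, $q>2$}: $L(u)=|u|^q$, with $\theta=2/q$, $\kappa=2^q$ and $K(u,u')=\phi(u)\phi(u')$, where $\phi(u)=u|u|^{q/2-1}$ is the Mazur map. Condition (2) follows from
\[
2^{1-q/2}|u-u'|^{q/2}\le|\phi(u)-\phi(u')|\le(q/2)|u-u'|\max\{|u|,|u'|\}^{q/2-1}.
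\]
\end{description}

\subsection{Partition learning via difference functions}

For $S\subseteq[p]$, let $\bx^S$ be $\bx$ with its coordinates in $S$ replaced by those of an independent copy $\bx'$. Let $\ba,\ba'$ be two further independent copies of $\bx_S$. The difference function of $f$ along $S$ is
\[
g_S(\bx)=f(\ba,\bx_{S^c})-f(\ba',\bx_{S^c}).
\]
If $f$ is additive across $S$ and $S^c$, then $g_S$ does not depend on $\bx$. For disjoint $S,S'$, we therefore measure interaction by
\[
D(S,S')=EL\big(g_S(\bx)-g_S(\bx^{S'})\big),\qquad D(S)=D(S,S^c).
\]
Lemma \ref{lem:mixed} shows that $D(S)$ is within a constant factor of $\cE(\{S,S^c\})$. Each value of $D$ is easy to estimate, so the difficulty lies in the search over exponentially many sets. Two natural approaches to this search fail.

\begin{example}
Pairwise interactions can mislead. Take the squared loss, let $\bx$ be uniform on $\{-1,1\}^p$ with $p$ even, and put $A=\{1,\ldots,p/2\}$. Let $f$ be $2x_1x_p$ plus the sum of $x_lx_{l'}$ over all pairs contained in $A$ or in $A^c$. Then $\cE(\{A,A^c\})=4$, while every other bipartition has error at least $p/2-1$. The strongest pair is $\{1,p\}$, and any rule that keeps it together loses a factor of order $p$.
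\end{example}

\begin{example}
The error need not be submodular. Take the zero-one loss and $f=x_1x_2+x_3x_4$ over $\mathbb Z_2$ with uniform inputs, and write $e(S)=\cE(\{S,S^c\})$. Then $e(\{1,2\})=0$ and $e(\{2,3\})\le3/8$. For the intersection and the union of these two sets, $e(\{2\})=e(\{1,2,3\})=1/4$.
\end{example}

Submodularity does hold for the dependence of a single difference function on the remaining variables, once that function is embedded in ${\cal H}_K$. The next section combines these separate pieces of information.

\section{The Proposed Method}\label{sec:method}

The algorithm maintains a partition $\cB$ of $[p]$, whose members we call blocks. For $B\in\cB$ and $S\subseteq B^c$, let
\begin{equation}\label{eq:I}
I_B(S)=E\,d_K\big(g_B(\bx)-g_B(\bx''),\;g_B(\bx^S)-g_B(\bx'')\big),
\end{equation}
where $\bx''$ is one more independent copy of $\bx$. List the blocks other than $B$ in any order as $C_1,\ldots,C_m$, and define the weights
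\begin{equation}\label{eq:w}
w(B,C_j)=I_B(C_1\cup\cdots\cup C_j)-I_B(C_1\cup\cdots\cup C_{j-1}).
\end{equation}
These weights are nonnegative, and their sum is comparable to $D(B)$. Moreover, the total weight of any collection of blocks is controlled by the interaction of $B$ with their union, with no loss in the number of blocks.

There are two tuning parameters, an error level $\delta>0$ and an integer walk length $T\ge1$. They determine the threshold
\begin{equation}\label{eq:v}
v=\delta\,(72\kappa^3T)^{1/\theta}.
\end{equation}
A run starts with $p$ singleton blocks and repeats the following round.
\begin{enumerate}
\item Compute nonnegative estimates $\widehat w(B,C)$ for all distinct blocks, and put $\widehat W_B=\sum_{C\ne B}\widehat w(B,C)$. Call $B$ \emph{heavy} if $\widehat W_B>v$ and \emph{light} otherwise.
\item Form a transition matrix $P$ on $\cB$. For heavy $B$, set $P(B,B)=0$ and $P(B,C)=\widehat w(B,C)/\widehat W_B$. For light $B$, set $P(B,B)=1$.
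\item Look for distinct heavy blocks $B,C$ and an integer $0\le t<T$ such that
\begin{equation}\label{eq:merge}
\TV\big(P^{t+1}(B,\cdot),P^t(C,\cdot)\big)\le1/2,
\end{equation}
where $\TV$ is the total variation distance. If they exist, merge one such pair and begin a new round. Otherwise, return the current partition $\widehat\cB$ and its light blocks.
\end{enumerate}

We call the run \emph{successful} if $\widehat\cB$ has at least $k$ blocks, of which at least $k-1$ are light. A successful run yields a partition into $k$ parts, consisting of any $k-1$ light blocks and the union of all other blocks.

\section{Computational Issues}\label{sec:comp}

\subsection{Computing the weights}

One draw of the variable inside the expectation in \eqref{eq:I} needs six queries to $f$. Let $M$ be the moment bound in Assumption 2 below, and let $\alpha\in(0,1/2)$ be a failure probability. In every round we estimate each term of \eqref{eq:w} from fresh draws, as the median of $\lceil8\ln(p^3/\alpha)\rceil$ independent averages of size $\lceil(64\kappa^3pM/\delta)^2\rceil$. We then let $\widehat w(B,C_j)$ be the positive part of the estimated difference.

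A run has at most $p$ rounds, and Steps 2 and 3 take $O(Tp^3)$ arithmetic operations per round. We count a query, a group operation and a kernel evaluation as one step each.

\subsection{Tuning procedure}\label{sec:tuning}

Neither $\opt_k$ nor the sizes of the groups need to be known. Given $0<\epsilon\le M$, we make one run for every pair in the grid
\[
\delta\in\{2^i\epsilon:0\le i\le\lceil\log_2(M/\epsilon)\rceil\},\qquad T\in\{1,\ldots,\lceil8\ln p\rceil\},
\]
dividing the failure probability $\alpha$ equally among the runs. Among the successful runs we select one with the smallest threshold $v$, and denote its partition into $k$ parts by $\widehat\cP$. If no run succeeds, $\widehat\cP$ is arbitrary.

\section{Theoretical Properties}\label{sec:theory}

In Sections \ref{sec:est} and \ref{sec:upper}, implicit constants depend only on $\kappa$ and $\theta$.

\subsection{Estimation accuracy of the weights}\label{sec:est}

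The only condition on the target function is a moment bound.

\medskip
\noindent{\bf Assumption 2:} $E\{L(f(\bx))^2\}\le M^2$ for a known $M>0$.
\medskip

For the zero-one and truncated losses, every $f$ satisfies Assumption 2 with $M=1$.

\begin{theorem}\label{thm:est}
Suppose that Assumptions 1 and 2 hold and $\delta\le2M$. A run makes $O(p^5M^2\delta^{-2}\log(p/\alpha))$ queries. With probability at least $1-\alpha$, every block $B$ in every round satisfies
\begin{equation}\label{eq:acc}
\sum_{C\ne B}|\widehat w(B,C)-w(B,C)|\le\delta.
\end{equation}
\end{theorem}

We call a run \emph{accurate} if \eqref{eq:acc} holds throughout. The rest of the analysis of the algorithm is deterministic.

\subsection{Theoretical guarantees for partition learning}\label{sec:upper}

We first describe the output of a single run.

\begin{theorem}[Screening]\label{thm:screen}
Suppose that Assumptions 1 and 2 hold and that a run with parameters $(\delta,T)$ is accurate. Then every light block $B\in\widehat\cB$ has $D(B)\le2\kappa v$. Moreover, for every partition $\cP$ with $\cE(\cP)\le\delta$,
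\begin{itemize}
\item[(a)] each block of $\widehat\cB$ is contained in a part of $\cP$;
\item[(b)] each part $A\in\cP$ with $8\ln|A|\le T$ contains a light block of $\widehat\cB$.
\end{itemize}
\end{theorem}

Theorem \ref{thm:screen} holds simultaneously for all partitions of error at most $\delta$, of which there may be exponentially many. No merge destroys any of them. When $T\ge8\ln p$, each of their parts also contains a block that can be split off cheaply. This leads to the main result. Let $s(\cP)$ be the size of the second largest part of $\cP$.

\begin{theorem}[Agnostic learning]\label{thm:main}
Suppose that Assumptions 1 and 2 hold. With probability at least $1-\alpha$, the partition $\widehat\cP$ of Section \ref{sec:tuning} satisfies
\[
\cE(\widehat\cP)\le c_1\min_{|\cP|=k}\big\{k\ln(2s(\cP))\big\}^{1/\theta}\big(\cE(\cP)+\epsilon\big)
\le c_1(k\ln p)^{1/\theta}(\opt_k+\epsilon),
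\]
where $c_1=4\kappa(1152\kappa^5)^{1/\theta}$. The procedure makes $O\big(p^5M^2\epsilon^{-2}\log^2(pM/(\epsilon\alpha))\big)$ queries and runs in time polynomial in $p$, $M/\epsilon$ and $\log(1/\alpha)$.
\end{theorem}

For losses (i)--(v), the factor is $O(k\log p)$. In particular, the best bipartition under the zero-one loss is approximated within $O(\log p)$, compared with $O(p^2)$ in \cite{BW2020}. For real functions those authors measure error by the norm $\cE^{1/q}$, where $L(u)=|u|^q$. On that scale, Theorem \ref{thm:main} replaces their $O(kp^2)$ by $O((k\log p)^{1/\min\{q,2\}})$. If all parts of an optimal partition but one have bounded size, the factor does not depend on $p$ at all.

Exact recovery requires that the true groups cannot be split cheaply.

\medskip
\noindent{\bf Assumption 3:} There is a partition $\cP^*$ with $\cE(\cP^*)\le\delta$ whose parts have size at most $s$, where $s\ge2$. With $T=\lceil8\ln s\rceil$ and $v$ as in \eqref{eq:v}, every nonempty proper subset $S$ of a part of $\cP^*$ has $\cE(\{S,S^c\})>2\kappa v$.
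\medskip

For $\theta=1$, Assumption 3 asks that the cost of splitting a true group exceed the error level by a factor of order $\log s$. It allows every individual pairwise interaction to be much weaker than $\delta$.

\begin{theorem}[Exact recovery]\label{thm:exact}
Suppose that Assumptions 1--3 hold and $\delta\le2M$. The run with parameters $(\delta,T)$ returns $\widehat\cB=\cP^*$ with probability at least $1-\alpha$.
\end{theorem}

The number of groups need not be known in Theorem \ref{thm:exact}, and the deviation of $f$ from additivity may be adversarial.

\subsection{Lower bounds for learning and testing}

We now show that the factor $k$ in Theorem \ref{thm:main} is essentially unavoidable. The planted clique problem is to distinguish the random graph $G(N,1/2)$ from the same graph with a clique added on $\lceil N^{1/3}\rceil$ random vertices.

\medskip
\noindent{\bf Assumption 4:} No randomized algorithm with running time $N^{O(\sqrt{\log\log N})}$ solves the planted clique problem with probability at least $2/3$ under both distributions for all large $N$.
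\medskip

The fastest known algorithms take time $N^{\Theta(\log N)}$, so Assumption 4 leaves a wide margin.

\begin{theorem}[Hardness of learning]\label{thm:hard}
Suppose that Assumption 4 holds. Fix a loss that satisfies Assumption 1 and is not identically zero, and constants $\beta\in(0,1)$ and $c>0$. No learner that takes $k$ as input and runs in time polynomial in $p$, $M/\epsilon$ and $\max_l|{\cal X}_l|$ returns, with probability at least $0.9$, a partition into $k$ parts with error
\[
O\big(k^{1-\beta}(\log p)^c\big)(\opt_k+\epsilon).
\]
This holds even for two-valued functions and uniform distributions on finite sets.
\end{theorem}

Under Assumption 4, Theorems \ref{thm:main} and \ref{thm:hard} determine both polynomial exponents of the approximation factor for every nonzero loss with $\theta=1$. The exponent of $p$ is zero, and the exponent of $k$ is then one.

Finally, consider testing $\opt_2=0$ against $\opt_2\ge\epsilon$. A tester is nonadaptive if it chooses all queries before seeing any answer. It has one-sided error if it always accepts in the first case and rejects with probability at least $2/3$ in the second.

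\begin{theorem}[Nonadaptive testing]\label{thm:test}
Let $p\ge4$, let $r\ge2$ be even, and put $\epsilon=1/(8r)$. Take the zero-one loss on $\mathbb Z_2$ and the uniform distribution on $[r]^p$. Every nonadaptive tester with one-sided error that makes at most $n$ queries has
\[
n\ln n\ge\frac{p(p-2)}{96\,\epsilon}.
\]
\end{theorem}

Theorem \ref{thm:test} needs no complexity assumption. Up to logarithmic factors, it matches the upper bound $O(p^2\log^2p/\epsilon)$ of \cite{BP2021} in both $p$ and $\epsilon$. Together with their adaptive tester, it shows that adaptivity saves a factor of nearly $p$ in one-sided testing.

\section{Discussion}\label{sec:dis}

An additive grouping of variables can be learned agnostically with only a logarithmic loss in the dimension. The kernel embedding gives each difference function a variance decomposition, even when the loss has none, and the random walk turns these decompositions into safe merges.

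Several questions remain. We do not know whether the factor $\log p$ can be removed. It cannot be removed using only bounds on crossing probabilities. Indeed, for the simple walk on a hypercube with $m$ vertices, every coordinate cut is crossed with probability $1/\log_2m$, and these cuts separate all pairs of vertices. For $\theta<1$, our upper and lower bounds have different exponents of $k$. Our algorithm also makes about $p^5$ queries, compared with about $p^2$ for the general algorithm of \cite{BW2020}. Lastly, Theorem \ref{thm:test} does not cover nonadaptive testers with two-sided error.

\section*{Supplementary Material}

\subsection*{S1. Auxiliary lemmas}

Assumptions 1 and 2 are in force in Sections S1 and S2. The first lemma extends an observation of \cite{BW2020} to our losses.

\begin{lemma}\label{lem:mixed}
If no part of $\cP$ meets both $S$ and $S'$, then $D(S,S')\le4\kappa^2\cE(\cP)$. Also, $\cE(\{S,S^c\})\le D(S)$ for every nonempty proper subset $S$ of $[p]$.
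\end{lemma}

\begin{proof}
The mixed difference $g_S(\bx)-g_S(\bx^{S'})$ vanishes for any function that ignores the coordinates in $S$, and for any function that ignores those in $S'$. It is therefore unchanged when $f$ is replaced by the residual $f-\sum_{A\in\cP}f_A$. It thus has the form $(e_1-e_2)-(e_3-e_4)$, where each $e_i$ is the residual at a point with law $\rho$. Applying Assumption 1(1) twice bounds its loss by $\kappa^2\sum_iL(e_i)$. Taking expectations and the infimum over $(f_A)$ proves the first claim.

For the second claim, $D(S)$ is the expected loss of
\[
f(\ba,\bx_{S^c})-f(\ba',\bx_{S^c})-\{f(\ba,\bx'_{S^c})-f(\ba',\bx'_{S^c})\}.
\]
Given $\ba'$ and $\bx'$, this is $f(\ba,\bx_{S^c})$ minus a function of $\bx_{S^c}$ and a function of $\ba$. Its conditional expected loss is at least $\cE(\{S,S^c\})$.
\end{proof}

The next lemma combines the orthogonal decomposition of \cite{Hoeffding1948} and \cite{EfronStein1981} with the greedy construction of \cite{Edmonds1970}.

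\begin{lemma}\label{lem:chain}
Let $\xi=(\xi_1,\ldots,\xi_m)$ have independent coordinates, and let $\xi',\xi''$ be independent copies. For $J\subseteq[m]$, let $\xi^J$ take its coordinates in $J$ from $\xi'$ and the others from $\xi$. Let $g$ be a $G$-valued function that may also depend on a random element $\omega$ independent of $(\xi,\xi',\xi'')$. Put
\[
V(J)=EL\big(g(\xi)-g(\xi^J)\big),\qquad
I(J)=E\,d_K\big(g(\xi)-g(\xi''),\,g(\xi^J)-g(\xi'')\big),
\]
and suppose that $V=V([m])<\infty$. Then the numbers $w_j=I([j])-I([j-1])$ are nonnegative, and
\[
\sum_{j=1}^mw_j\ge V/\kappa,\qquad \sum_{j\in J}w_j\le2\kappa V(J)^\theta V^{1-\theta}\quad\mbox{for all }J\subseteq[m].
\]
\end{lemma}

\begin{proof}
Let $\Phi(\xi)=K_{g(\xi)-g(\xi'')}-K_0$. Assumption 1(2) gives $d_K(u,0)\le\kappa L(u)$, so $E\|\Phi\|_K^2\le\kappa V$. Condition on $(\omega,\xi'')$ and take the Hoeffding decomposition $\Phi=\sum_{U\subseteq[m]}\Phi_U$, coordinatewise in an orthonormal basis of ${\cal H}_K$. The terms are orthogonal. Averaging over $\xi_J$ fixes $\Phi_U$ if $U\cap J=\emptyset$ and annihilates it otherwise. Given also $\xi_{J^c}$, the vectors $\Phi(\xi)$ and $\Phi(\xi^J)$ are independent and identically distributed. Hence $I(J)$ is twice the expected conditional variance, that is,
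\[
I(J)=\sum_{U\cap J\ne\emptyset}c_U,\qquad c_U=2E\|\Phi_U\|_K^2.
\]
It follows that $w_j=\sum_{U:\min U=j}c_U\ge0$. Consequently $\sum_{j\in J}w_j\le I(J)$, with equality for $J=[m]$.

The lower bound in Assumption 1(2) gives $I([m])\ge V/\kappa$. Both $g(\xi)-g(\xi'')$ and $g(\xi^J)-g(\xi'')$ have expected loss $V$. The upper bound in Assumption 1(2) and H\"older's inequality therefore give $I(J)\le\kappa V(J)^\theta(2V)^{1-\theta}$.
\end{proof}

The last lemma is a finite-state form of the entropy argument in \cite{KV1983} and \cite{BDKY2015}. It does not require reversibility, which our walks may lack.

\begin{lemma}\label{lem:entropy}
Let $Q$ be a transition matrix on $m$ states with zero diagonal, and let $T\ge8\ln m$ be a positive integer. There are states $i\ne j$ and an integer $0\le t<T$ such that $\TV(Q^{t+1}(i,\cdot),Q^t(j,\cdot))\le1/4$.
\end{lemma}

\begin{proof}
Let $\pi$ be a stationary distribution, let $H$ denote entropy in nats, and put $H_t=\sum_i\pi_iH(Q^t(i,\cdot))$. Since $Q^{t+1}(i,\cdot)=\sum_jQ(i,j)Q^t(j,\cdot)$, we have
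\[
H(Q^{t+1}(i,\cdot))-\sum_jQ(i,j)H(Q^t(j,\cdot))
=\sum_jQ(i,j)\,\KL\big(Q^t(j,\cdot)\,\|\,Q^{t+1}(i,\cdot)\big).
\]
Averaging over $i\sim\pi$ turns the left side into $H_{t+1}-H_t$. As $H_0=0$ and $H_T\le\ln m$, this increment is at most $1/8$ for some $0\le t<T$. Thus some pair with $\pi_iQ(i,j)>0$ has divergence at most $1/8$. The zero diagonal gives $i\ne j$, and Pinsker's inequality $\TV\le\sqrt{\KL/2}$ completes the proof.
\end{proof}

\subsection*{S2. Proofs of Theorems \ref{thm:est}--\ref{thm:exact}}

\begin{proof}[Proof of Theorem \ref{thm:est}]
We have $d_K(u,u')\le2d_K(u,0)+2d_K(u',0)\le2\kappa\{L(u)+L(u')\}$. In \eqref{eq:I}, each argument of $d_K$ is a mixed difference of four values of $f$ at points with law $\rho$. By Assumptions 1(1) and 2, the integrand has $L^2$ norm at most $16\kappa^3M$.

Condition on the earlier rounds. By Chebyshev's inequality, each average in Section \ref{sec:comp} errs by more than $\delta/(2p)$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\alpha/p^3$. A run computes at most $p^3$ medians, which gives the query bound. With probability at least $1-\alpha$, all medians err by at most $\delta/(2p)$. The true weights are nonnegative by Lemma \ref{lem:chain}, so taking positive parts does not increase the error. Each weight then errs by at most $\delta/p$, and \eqref{eq:acc} follows.
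\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:screen}]
For a block $B$, apply Lemma \ref{lem:chain} with $g=g_B$, $\omega=(\ba,\ba')$ and $\xi_j=\bx_{C_j}$. Then $V=D(B)$ and $w_j=w(B,C_j)$. Together with \eqref{eq:acc}, this gives
\begin{equation}\label{eq:DW}
D(B)\le\kappa(\widehat W_B+\delta).
\end{equation}
Since $\delta\le v$, every light block has $D(B)\le2\kappa v$. Now fix $\cP$ with $\cE(\cP)\le\delta$.

\emph{Step 1: crossings are rare.} Suppose that the current blocks refine $\cP$. Let $B$ be a heavy block contained in $A\in\cP$. Then $D(B)\le2\kappa\widehat W_B$ by \eqref{eq:DW}, and $D(B,A^c)\le4\kappa^2\delta$ by Lemma \ref{lem:mixed}. The set $A^c$ is a union of blocks, so Lemma \ref{lem:chain} and \eqref{eq:acc} yield
\[
\sum_{C\subseteq A^c}\widehat w(B,C)\le2\kappa(4\kappa^2\delta)^\theta(2\kappa\widehat W_B)^{1-\theta}+\delta
\le9\kappa^3\delta^\theta\widehat W_B^{1-\theta}.
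\]
Dividing by $\widehat W_B>v$ and using \eqref{eq:v}, we obtain
\begin{equation}\label{eq:cross}
\sum_{C\subseteq A^c}P(B,C)\le9\kappa^3(\delta/v)^\theta=\frac1{8T}.
\end{equation}
Light blocks are absorbing, so \eqref{eq:cross} holds for them too. A walk of at most $T$ steps therefore leaves its initial part of $\cP$ with probability at most $1/8$.

\emph{Step 2: merges are safe.} Suppose again that the blocks refine $\cP$. Let $A\in\cP$, and take blocks $B\subseteq A$ and $C\subseteq A^c$. For $0\le t<T$, the blocks inside $A$ have mass at least $7/8$ under $P^{t+1}(B,\cdot)$ and at most $1/8$ under $P^t(C,\cdot)$. Thus \eqref{eq:merge} fails for this pair. The initial blocks refine $\cP$, and (a) follows by induction on the rounds.

\emph{Step 3: a part without light blocks permits a merge.} Consider the last round and a part $A$ with $8\ln|A|\le T$. Suppose that all blocks in $A$ are heavy. Define a transition matrix $Q$ on these blocks by conditioning each row of $P$ on staying in $A$. By \eqref{eq:cross}, this is well defined and changes each row by at most $1/(8T)$ in total variation. Coupling the two walks step by step gives
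\[
\TV\big(P^t(B,\cdot),Q^t(B,\cdot)\big)\le1/8\qquad\mbox{for all blocks }B\subseteq A\mbox{ and }t\le T.
\]
The matrix $Q$ has zero diagonal and at most $|A|$ states. By Lemma \ref{lem:entropy} and the triangle inequality, there are distinct blocks $B,C\subseteq A$ and $0\le t<T$ with
\[
\TV\big(P^{t+1}(B,\cdot),P^t(C,\cdot)\big)\le\tfrac18+\tfrac14+\tfrac18=\tfrac12.
\]
The algorithm would then have made another merge. This contradiction proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
All values of $\delta$ in the grid are at most $2M$. The cost follows by summing the bound of Theorem \ref{thm:est} over the grid, where the sum over $\delta$ is geometric. With probability at least $1-\alpha$ all runs are accurate, and we work on this event.

We first bound the error of a successful run. Let $B_1,\ldots,B_{k-1}$ be its chosen light blocks, and let $R$ be the nonempty remainder. Draw $\by\sim\rho$ independently of $\bx$, and apply Lemma \ref{lem:chain} with $\xi_b=\bx_{B_b}$, $\omega=(\by,\bx_R)$ and
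\[
g(\xi)=f(\bx)-\sum_{b=1}^{k-1}f(\bx_{B_b},\by_{B_b^c}).
\]
Here $V<\infty$ by Assumptions 1(1) and 2. Resampling $\xi_b$ changes only $f(\bx)$ and the $b$th summand. The change is a mixed difference across $B_b$ and $B_b^c$, so $V(\{b\})=D(B_b)\le2\kappa v$. Lemma \ref{lem:chain}, applied to each singleton, gives
\[
V/\kappa\le\sum_bw_b\le2\kappa k(2\kappa v)^\theta V^{1-\theta}.
\]
Hence $V\le2\kappa(2\kappa^2k)^{1/\theta}v$. Given $\by$ and $\xi'$, the term $g(\xi')$ is a function of $\bx_R$ alone. Thus $g(\xi)-g(\xi')$ is the residual of an additive approximation to $f$ over $\{B_1,\ldots,B_{k-1},R\}$. Averaging over $\by$ and $\xi'$ shows that
\begin{equation}\label{eq:out}
\cE(\{B_1,\ldots,B_{k-1},R\})\le V\le2\kappa(2\kappa^2k)^{1/\theta}v.
\end{equation}

Next fix any $\cP$ with $k$ parts, and write $s=s(\cP)$. Since $\cE(\cP)\le EL(f(\bx))\le M$, the grid contains a value $\delta$ with $\cE(\cP)\le\delta\le2\cE(\cP)+\epsilon$. It also contains $T=\max\{1,\lceil8\ln s\rceil\}\le8\ln(2s)$. By Theorem \ref{thm:screen}, the corresponding run returns at least $k$ blocks, and each of the $k-1$ smallest parts of $\cP$ contains a light one. This run is successful, so the selected threshold satisfies
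\[
v\le2\big(\cE(\cP)+\epsilon\big)\{576\kappa^3\ln(2s)\}^{1/\theta}.
\]
Substitution in \eqref{eq:out} proves the first inequality of the theorem. The second follows from $2s\le p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The run is accurate with probability at least $1-\alpha$. By Theorem \ref{thm:screen}, each $A\in\cP^*$ then contains a block $B\in\widehat\cB$ with $D(B)\le2\kappa v$. If $B\ne A$, Lemma \ref{lem:mixed} would give $\cE(\{B,B^c\})\le2\kappa v$, contrary to Assumption 3. Hence every part of $\cP^*$ is a block of $\widehat\cB$.
\end{proof}

\subsection*{S3. Proof of Theorem \ref{thm:hard}}

We use the randomized graph product of \cite{BS1992}, following its application to planted clique by \cite{MRS2021}. The link between dense subgraphs and partitions into $k$ parts appears for hypergraph cuts in \cite{ChekuriLi2020}. We give the full argument, since we need particular parameters.

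Suppose that the learner exists. Fix integers $j\ge2/\beta$ and $a\ge2c+j$. Given a graph on $[N]$, put
\[
\nu=\lceil\log_2N\rceil,\qquad h=\nu^a,\qquad k=\binom hj+1,\qquad s=jh^j.
\]
Let $\ell$ be the least multiple of $4$ with $\ell\ge64$ and $\ell^2\ge64\log_2s$, so that $\ell=O(\sqrt{\log\log N})$. Draw $n=\lceil2hN^{2\ell/3}\rceil$ independent uniform tuples from $[N]^\ell$. Form a graph $\Gamma$ on $[n]$ by joining two indices when the entries of their tuples together form a clique in the input graph. All limits below are as $N\to\infty$.

\emph{Step 1: the planted case.} The number of tuples inside the planted clique is binomial with mean at least $2h$. Hence $\Gamma$ contains a clique of size $h$ with probability $1-o(1)$.

\emph{Step 2: the null case.} We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:cover}
\mbox{any $k-1$ distinct $j$-cliques of $\Gamma$ cover at least $(k-1)/(2\nu)^{j-1}$ vertices.}
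\end{equation}
If $t\le s$ given tuples contain fewer than $t\ell/4$ distinct entries, then at least $3t\ell/4$ entries repeat an earlier one. This has probability at most $2^{t\ell}(s\ell/N)^{3t\ell/4}$. Since $h$, $s$ and $\ell$ are at most polylogarithmic in $N$,
\[
n\,2^\ell(s\ell/N)^{3\ell/4}\le3h\,(2s\ell N^{-1/12})^\ell=o(1).
\]
By a union bound, with probability $1-o(1)$ every $t\le s$ tuples contain at least $t\ell/4$ distinct entries. Condition on tuples with this property. They are independent of the input graph.

For any $t\le s$ tuples, Hall's theorem provides pairwise disjoint sets of $\ell/4$ entries, one from each tuple. An edge of $\Gamma$ requires all $\ell^2/16$ input edges between the two corresponding sets, and different edges of $\Gamma$ require disjoint sets of input edges. The probability that these $t$ vertices span at least $\nu t$ edges is therefore at most
\[
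t^{2\nu t}2^{-\nu t\ell^2/16}\le2^{-\nu t\ell^2/32}\le N^{-2\ell t}.
\]
As $n\le N^\ell$ for large $N$, another union bound applies. With probability $1-o(1)$, every nonempty subgraph of $\Gamma$ on at most $s$ vertices has a vertex of degree less than $2\nu$. Deleting such vertices one at a time shows that $t\le s$ vertices contain at most $t(2\nu)^{j-1}$ cliques of size $j$. The union of $k-1$ such cliques has at most $s$ vertices, which proves \eqref{eq:cover}.

\emph{Step 3: the target function.} Enumerate the $j$-cliques of $\Gamma$. If there are fewer than $k-1$, answer ``null''. Otherwise, introduce a uniform bit $x_Q$ for each $j$-clique $Q$, and one further variable $x_0=(i,b)$ that is uniform on $[n]\times\{0,1\}$. Then $k\le p\le n^j+1$. Fix $u_0\in G$ with $L(u_0)>0$, and define
\[
f(\bx)=\begin{cases}u_0,&\mbox{if }b=1\mbox{ and }\sum_{Q\ni i}x_Q\mbox{ is odd},\\0,&\mbox{otherwise.}\end{cases}
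\]
Assumption 2 holds with $M=L(u_0)$. Assumption 1(1) gives $L(\pm u_0)\ge M/\kappa$.

For a partition $\cP$ into $k$ parts, let $S$ be the part containing $x_0$. Let $U(\cP)\subseteq[n]$ be the union of the cliques whose variables lie outside $S$. There are at least $k-1$ such cliques. In the mixed difference defining $D(S)$, consider the event that $\ba$ has $i\in U(\cP)$ and $b=1$, while $\ba'$ has $b=0$. This event has probability $|U(\cP)|/(4n)$. Given it, resampling $S^c$ changes the relevant parity with probability $1/2$, and then the mixed difference is $\pm u_0$. By Lemma \ref{lem:mixed},
\begin{equation}\label{eq:U}
\cE(\cP)\ge\frac{D(S)}{4\kappa^2}\ge\frac{M\,|U(\cP)|}{32\kappa^3n}.
\end{equation}

If $\Gamma$ contains a clique of size $h$, make the variables of its $k-1$ subsets of size $j$ singleton parts, and put all other variables in one part. When $i$ is outside this clique, $f$ does not depend on the singletons. Approximating $f$ by zero when $i$ is inside it shows that $\opt_k\le Mh/n$.

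\emph{Step 4: the test.} Run the learner with $\epsilon=M/n$. Answer ``planted'' exactly when it returns a partition $\widehat\cP$ into $k$ parts with $|U(\widehat\cP)|<(k-1)/(2\nu)^{j-1}$. In the null case, the answer is correct with probability $1-o(1)$ by \eqref{eq:cover}.

In the planted case, note that $\log p=O(\nu^2)$ and $k^\beta\ge(h/j)^{j\beta}\ge(h/j)^2$ for large $N$. With probability at least $0.9-o(1)$, the learner's guarantee and \eqref{eq:U} give
\[
|U(\widehat\cP)|=O(k^{1-\beta}\nu^{2c}h)=O(k\nu^{2c}/h)=O(k\nu^{-j}).
\]
This is below the test threshold for large $N$. The whole test takes time $n^{O(1)}=N^{O(\sqrt{\log\log N})}$, contradicting Assumption 4. \qed

\subsection*{S4. Proof of Theorem \ref{thm:test}}

Order $[p]$ uniformly at random. Let $S$ consist of the first $\lfloor p/2\rfloor$ indices, let $c$ be the next index, and let $J$ consist of the rest, so that $|J|\ge(p-2)/2$. Choose $e\in J$ and $a\in[r]$ uniformly and independently. Put $z_c=1\{x_c=a\}$ and $z_l=x_l\bmod2$ for $l\ne c$, and define over $\mathbb Z_2$
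\[
f(\bx)=z_c\sum_{l\in J}z_l+z_e\sum_{l\in S}z_l.
\]

\emph{Step 1: $f$ is far from every bipartition.} The monomials of $f$ form a spanning tree on $[p]$, so every bipartition separates the ends of some edge $\{l,l'\}$. The mixed difference for this pair is nonzero exactly when resampling changes both $z_l$ and $z_{l'}$. Hence
\[
D(\{l\},\{l'\})\ge\min\Big\{\frac14,\frac1r\Big(1-\frac1r\Big)\Big\}\ge\frac1{2r}.
\]
Lemma \ref{lem:mixed} with $\kappa=1$ gives $\opt_2\ge1/(8r)=\epsilon$.

\emph{Step 2: on most queries, $z_c$ can be predicted from $\bx_S$.} Fix the tester's random seed, and let ${\cal Q}$ be its set of queries. We may assume that ${\cal Q}$ is nonempty. Let $X$ be uniform on ${\cal Q}$. Along the random order, the expected entropy of each coordinate of $X$ given the preceding ones is nonincreasing, by symmetry and because conditioning reduces entropy. These expectations sum to $H(X)\le\ln n$. Therefore
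\[
E\,H(X_c\mid X_S)\le\frac{\ln n}{|S|+1}\le\frac{2\ln n}{p}.
\]
Let $\varphi(\bx_S)$ be a most likely value of $X_c$ given $X_S=\bx_S$, with ties and unobserved values of $\bx_S$ resolved by a fixed rule. Every probability vector $\pi$ satisfies $1-\max_i\pi_i\le-\ln\max_i\pi_i\le H(\pi)$. Thus at most $nH(X_c\mid X_S)$ queries have $x_c\ne\varphi(\bx_S)$.

Call a query exceptional if $z_c\ne1\{\varphi(\bx_S)=a\}$, and let $R$ be the number of exceptional queries. An exceptional query has $x_c\ne\varphi(\bx_S)$, and $a$ equals one of these two values. Hence $ER\le4n\ln n/(rp)$.

\emph{Step 3: the answers are consistent with a bipartition.} For $l\in J$, consider the vector in $\mathbb Z_2^R$ that lists the values of $z_l$ on the exceptional queries. At most $R$ of these vectors lie outside the span of the others, because those that do are linearly independent. The vectors do not depend on $e$. So, except with probability at most $ER/|J|$, the vector of $e$ lies in the span of the others. In that case there is a set $J_1\subseteq J$ containing $e$ such that $\sum_{l\in J_1}z_l=0$ on every exceptional query. The function
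\[
\widetilde f(\bx)=z_c\sum_{l\in J\setminus J_1}z_l+\Big(1\{\varphi(\bx_S)=a\}\sum_{l\in J_1}z_l+z_e\sum_{l\in S}z_l\Big)
\]
then agrees with $f$ on all of ${\cal Q}$. It is exactly additive across the nonempty sets $\{c\}\cup(J\setminus J_1)$ and $S\cup J_1$.

There are finitely many functions on $[r]^p$, so for almost every seed a one-sided tester accepts all those with $\opt_2=0$. It must therefore accept $f$ whenever $\widetilde f$ exists. Averaging over the seed and $f$, and using Step 1, we obtain
\[
\frac23\le\frac{ER}{|J|}\le\frac{8n\ln n}{rp(p-2)}.
\]
Since $r=1/(8\epsilon)$, this is the claimed bound. \qed

\end{document}
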